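# A Cubic Cost Barrier for Single-Factor Stochastic Gradient Zig-Zag Samplers

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient PDMP samplers replace exact simulation of a piecewise deterministic Markov process by an Euler scheme that reads one data point at a time. We ask how much can be gained by changing the way a sampled gradient is turned into an event. We consider Zig-Zag schemes that keep no record of past gradients, run on a regular or Poisson clock, and trigger events only uphill, through an arbitrary randomised function of the sampled rate. Take a class of standardised one-dimensional log-concave targets whose gradient estimates have second moment at most $\sigma^2$, with $\sigma$ large. In the worst case, every such scheme needs order $(\sigma/\delta)^3$ steps for its ergodic averages to reach and keep a small error $\delta$. The Euler scheme attains this bound. Stochastic gradient Langevin dynamics, and the Euler scheme with mini-batches of size about $\sigma^2$, have cost only quadratic in $\sigma$. For product targets in dimension $d$ with $p\ge2$ gradient moments, the optimal cost among these schemes with one data point per step has order $d(\sigma/\delta)^{2+1/(p-1)}$. Finally, we give a well-specified mixture model with $N$ observations for which the Euler scheme needs more than order $N^{3/2}$ steps for vanishing error, even with control variates at the exact posterior mode.

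**Keywords**: Control variates; Lower bounds; Mini-batch size; Stochastic gradient Langevin dynamics; Sub-sampling; Zig-Zag sampler

## 1 Introduction

Sub-sampling makes each iteration of a Markov chain Monte Carlo algorithm cheap, at the price of a noisy gradient. Whether this saves work depends on how the number of iterations grows with the noise. For stochastic gradient Langevin dynamics (SGLD; Welling and Teh, 2011), the growth is proportional to the variance of the gradient estimate.

Samplers built from piecewise deterministic Markov processes (PDMPs) can use a single data point per iteration and remain exact (Bierkens et al., 2019), but they need bounds on their event rates. Fearnhead et al. (2024), following Bertazzi et al. (2022, 2023), remove this requirement with an Euler scheme of step size $\epsilon$. They prove an $O(\epsilon)$ error bound over a fixed time horizon, and argue that the error is governed by the variance of the sampled rates. In their experiments the method is about as efficient as SGLD and works best with mini-batches of size one. They leave open the design of more accurate schemes.

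Here we find the limit of such improvements, over a class of Zig-Zag schemes that turn the sampled rate into an event by an arbitrary memoryless rule. Let $\sigma$ be the size of the gradient estimate on the scale of the target.

- In one dimension, under a second moment bound, the optimal worst-case cost of error $\delta$ has order $(\sigma/\delta)^3$. The Euler rule attains it, so no rule in the class improves on it by more than a constant.
- This optimum exceeds the cost of SGLD, and of the Euler rule with large mini-batches, by a factor of order at least $\sigma$ when $\sigma$ is large. With one data point per step, a further factor $d$ is lost on product targets in dimension $d$.
- With $p>2$ moments, a different rule lowers the exponent 3 to $2+1/(p-1)$, and this is sharp.
- The Euler rule also has at least cubic cost in a standard mixture model with light-tailed data and exactly centred control variates. There it is asymptotically slower than using the full data.

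The loss in $\sigma$ matters when the noise is large. For a regular model of fixed dimension with well-centred control variates, $\sigma$ stays bounded and the loss is a constant factor.

The closest earlier lower bounds apply to all algorithms, and so are at most quadratic in $\sigma$. Chen et al. (2026) show that one draw with total variation error $\delta$ needs order $(\sigma^p/\delta)^{1/(p-1)}$ gradients; see also Chatterji et al. (2022) and Ou and Wang (2026). Nagapetyan et al. (2017) and Johndrow et al. (2020) give settings where sub-sampling does no better than using all the data. For the exact Zig-Zag sampler in regular models, Agrawal et al. (2024) find cost $O(N)$ without control variates, and their analysis favours mini-batches of size one. Mauri and Zanella (2024) find the largest step for which the flip probability of Barker dynamics can be estimated without bias under Gaussian noise.

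Our lower bound combines two ideas with precedents. Rare large gradients are used by Chen et al. (2026), and by Koloskova et al. (2023) for clipped gradient descent. Bounding information by the number of jumps underlies the kinetic uncertainty relation of Di Terlizzi and Baiesi (2019). We show that for the Zig-Zag sampler the two costs multiply, whatever the rule.

Section 2 defines the schemes and their cost. Section 3 gives the lower and upper bounds, Section 4 treats the mixture model, and Section 5 discusses what remains open. Proofs are in the appendices.

## 2 PDMP samplers

### 2.1 The Zig-Zag sampler with sub-sampling

The target is $\pi(x)\propto e^{-U(x)}$ on $\mathbb R^d$, where
$$\nabla U(x)=\frac1N\sum_{j=1}^N g_j(x).$$
We call $g_1,\dots,g_N$ the *factors*, and the collection a *problem*. Any control variates are included in the factors. The index $J$ is always uniform on $\{1,\dots,N\}$.

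The state is $z=(x,v)$ with $v\in\{-1,1\}^d$, and $x$ moves with velocity $v$. Factor $j$ gives the vector of rates $\lambda^j(z)$ with components $(v_ig_{ji}(x))_+$. The exact sampler flips $v_i$ at rate $\mathbb E\lambda^J_i(z)$.

When $d=1$, this is also the unit-speed Bouncy Particle Sampler without refreshment. In that case we write $\lambda(x,v)=\mathbb E\lambda^J(x,v)$ and $\Lambda(x)=\mathbb E|g_J(x)|$, so that
$$2v\lambda(x,v)=U'(x)+v\Lambda(x).\tag{1}$$

### 2.2 Single-factor schemes

A *single-factor scheme* has four ingredients:

- a clock whose gaps either all equal $\epsilon$ (regular) or are independent exponentials with mean $\epsilon$ (Poisson);
- a *rule*, which assigns measurably to each $\lambda\in[0,\infty)^d$ a law $R_\lambda$ for a pair $(\tau,I)\in[0,\infty]\times\{1,\dots,d\}$, with $\lambda_I>0$ whenever $\tau<\infty$;
- a refreshment probability $r\in[0,1/2]$;
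- a flag $\iota\in\{0,1\}$.

One *step* runs from a tick of the clock to the next.

> **Algorithm 1: one step of a single-factor scheme**
>
> 1. Make a *draw*: sample a new $J$, and then $(\tau,I)\sim R_{\lambda^J(z)}$ at the current state $z$.
> 2. If $\tau$ is less than the time left in the step, move for time $\tau$ and flip $v_I$. This is an *event*. After an event, return to line 1 if $\iota=1$.
> 3. Move until the next tick. Then, with probability $r$, resample $v$ uniformly.

The *Euler rule* takes $\tau$ and $I$ to be the minimum and the minimiser of independent exponential variables with rates $\lambda_1,\dots,\lambda_d$. With a regular clock and $r=0$, it gives the two stochastic gradient Zig-Zag samplers (SG-ZZ) of Fearnhead et al. (2024). They analyse the version with $\iota=0$ and run the version with $\iota=1$.

Another example is *capped thinning*, which uses a Poisson clock and $r=\iota=0$. For each $i$ it sets $(\tau,I)=(0,i)$ with probability $\min(\epsilon\lambda_i,1/d)$, and otherwise $\tau=\infty$. This is thinning with a bound that may fail, as in Pakman et al. (2017), but with the bound held constant.

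### 2.3 Measuring cost

For $p\ge2$ and $\sigma\ge2$, let $\mathcal F_p^1(\sigma)$ be the set of one-dimensional problems, with any $N$, that satisfy two conditions.

- **(A1)** Each $g_j$ is continuous and non-decreasing, and $\mathbb E|g_J(x)|^p\le\sigma^p$ for all $x$.
- **(A2)** $U'$ is 1-Lipschitz, $|U'|\le2$, and $\operatorname{sign}(x)U'(x)\ge1/2$ for $|x|\ge2$.

Condition (A2) fixes the location and scale of the target. Let $\mathcal F_p^d(\sigma)$ consist of the problems $g_j(x)=(g_{j1}(x_1),\dots,g_{jd}(x_d))$ with each coordinate in $\mathcal F_p^1(\sigma)$.

Start at $X_0=0$ with any fixed velocity, and let $Z_k=(X_k,V_k)$ be the state after $k$ steps. A *test function* is a 1-Lipschitz function $f:\mathbb R\to[-1,1]$. Writing $\pi_i$ for the $i$th marginal of $\pi$, define
$$\mathcal E_n=\sup_{i,f}\left\{\mathbb E\Big(\frac1n\sum_{k=1}^n f(X_{k,i})-\pi_i(f)\Big)^2\right\}^{1/2}.$$
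The cost $\mathcal C(\delta)$ of a scheme on a class is the least $n_0$ such that $\mathcal E_n\le\delta$ for all $n\ge n_0$ and all problems in the class. It is infinite if there is no such $n_0$. Each step evaluates at least one factor.

## 3 The cost of stochastic gradient PDMP samplers

In our main result, the scheme may be tuned with knowledge of $p$, $d$, $\sigma$ and $\delta$.

**Theorem 3.1.** *For each $p\ge2$ there are constants $c,C>0$ such that the following holds. Let $0<\delta\le1/16$, and take a single-factor scheme for which either*

*(a) $\iota=0$ and $\sigma\ge C$; or*

*(b) $\iota=1$, $d=1$ and $\sigma\ge C\delta^{2-p}$.*

*Then its cost on $\mathcal F_p^d(\sigma)$ satisfies*
$$\mathcal C(\delta)\ \ge\ c\,d\,\Big(\frac\sigma\delta\Big)^{2+\frac1{p-1}}.$$

The proof is in Appendix A.

Informally, the exponent arises as follows when $p=2$ and $d=1$. A fraction $(\delta/\sigma)^2$ of the factors can have size $M=\sigma^2/\delta$. Together they change $U'$ by $\delta$, so the scheme must give them their proper weight. But such a factor triggers an event with probability at most one. A typical factor, of size $\sigma$, must therefore do so with probability at most about $\sigma/M=\delta/\sigma$.

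On the other hand, the scheme responds to the data only through its events. A change of $\delta$ in $U'$ need only alter the event rates by a proportion $\delta/\sigma$, and it takes $(\sigma/\delta)^2$ events to detect this. Hence $(\sigma/\delta)^3$ steps are needed.

The next result shows that the bound is sharp, and that it can be avoided by leaving the class.

**Theorem 3.2.** *There is an absolute constant $C$ such that, for $\sigma\ge2$, $0<\delta\le1$ and a suitable step size:*

*(a) Capped thinning has $\mathcal C(\delta)\le Cd(\sigma/\delta)^{2+1/(p-1)}$ on $\mathcal F_p^d(\sigma)$.*

*(b) On $\mathcal F_2^1(\sigma)$, run either version of SG-ZZ with mini-batches of size $1\le m\le\sigma^2$, sampled with replacement. Its first $\mathcal C(\delta)$ steps evaluate at most $Cm^{-1/2}(\sigma/\delta)^3$ factors in expectation.*

*(c) If $\sigma^2\ge1/\delta$, then SGLD with mini-batches of size one has $\mathcal C(\delta)\le C\sigma^2/\delta^3$ on $\mathcal F_2^d(\sigma)$.*

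The proof is in Appendix B. Bounds like (c) are known (Vollmer et al., 2016). We include it so that all methods are compared on the same class, as in Table 1.

| Method | Factor evaluations |
|---|---|
| Best single-factor scheme | $\Theta(\sigma^3/\delta^3)$ |
| SG-ZZ, mini-batch size 1 | $\Theta(\sigma^3/\delta^3)$ |
| SG-ZZ, mini-batch size $\lfloor\sigma^2\rfloor$ | $O(\sigma^2/\delta^3)$ |
| SGLD, mini-batch size 1 | $O(\sigma^2/\delta^3)$ |

*Table 1: worst-case cost on $\mathcal F_2^1(\sigma)$ with the best step size, for $\delta\le1/16$ and $\sigma\ge\max(C,\delta^{-1/2})$.*

### 3.1 Extension to better approximations of the rate

One route to higher order is to follow the sampled rate along the trajectory instead of freezing it (Bertazzi et al., 2022). Call a rule a *look-ahead rule* if the law of $(\tau,I)$ depends on the whole function $t\mapsto\lambda^J(x+vt,v)$, $0\le t\le\epsilon$. We require only that it never flips a coordinate whose rate is identically zero on this interval. This allows any quadrature of the rate, including exact integration.

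**Proposition 3.3.** *Theorem 3.1 also holds for look-ahead rules with a regular clock, provided that in addition $\sigma\ge C/\delta$.*

The proof is in Appendix C.

## 4 Illustrative example: Gaussian mixture model

The problems behind Theorem 3.1 are artificial. For SG-ZZ itself, the cubic cost also appears in an ordinary model.

Fit the mixture $\frac12\mathcal N(\omega,1)+\frac12\mathcal N(-\omega,1)$ to data $y_1,\dots,y_N$, with a flat prior on $\omega$. When the true value is $\omega=0$, the posterior has scale $N^{-1/4}$. We therefore set $x=N^{1/4}\omega$, which for SG-ZZ amounts to rescaling the step size. The factors are
$$g_j(x)=N^{3/4}\{\omega-y_j\tanh(\omega y_j)\}=\sqrt N(1-y_j^2)x+r_j(x),\tag{2}$$
where $r_j(0)=0$ and $r_j'(x)=\sqrt N y_j^2\tanh^2(\omega y_j)\in[0,x^2y_j^4]$.

Consider a sequence of data sets with $N\to\infty$ that satisfies the following condition.

- **(D)** The empirical distributions converge weakly to $\mathcal N(0,1)$ and have bounded eighth moments. The numbers $z_N=N^{-1/2}\sum_j(1-y_j^2)$ are non-negative and bounded.

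For standard normal data, $z_N$ is asymptotically $\mathcal N(0,2)$, so the sign condition holds for about half of all data sets.

Under (D), $U$ is convex and the mode is $0$. Every factor vanishes there, so (2) is already the control variate estimator centred at the exact mode. Its size is nevertheless of order $\sigma=\sqrt N$.

**Theorem 4.1.** *Assume (D). Run either version of SG-ZZ from the mode, with mini-batches of size one and arbitrary step sizes $\epsilon_N>0$. If $\sup_{n\ge n_N}\mathcal E_n\to0$, then*
$$N\epsilon_N\to0\qquad\text{and}\qquad n_N/N^{3/2}\to\infty.$$

The proof is in Appendix D. For comparison, rejection sampling from a Laplace envelope gives exact independent draws from these posteriors with $O(1)$ expected passes through the data per draw.

The cause is the asymmetry of the noise. Let $\xi=1-y^2$ with $y$ standard normal, and put $\varsigma=-\mathbb E[\xi|\xi|]\approx1.2$. Expansion (12) in the proof can be read as saying that, to leading order, the sampler responds at $x>0$ to the gradient $U'(x)+\frac12\varsigma\epsilon Nx^2$. The extra term pulls towards the mode.

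Fearnhead et al. (2024) observe that sub-sampling lowers the probability of an event, and expect heavier tails as a result. In this example it suppresses the events that turn the particle outwards more than those that turn it inwards.

## 5 Discussion

Under a second moment bound in one dimension, the Euler rule is as good as any single-factor rule up to a constant. The factor $\sigma$ that it loses comes from making a separate event decision for each noisy gradient. Averaging the gradients before deciding recovers this factor. So mini-batches of size one can be a poor choice when control variates leave substantial noise.

Theorem 3.1 is a worst-case statement about a specific class. It does not cover rules that remember earlier gradients or use the position directly, nor clocks adapted to the data. We have not proved a matching lower bound for intermediate mini-batch sizes. The sharp dependence on $d$ for schemes with $\iota=1$, and for the Bouncy Particle Sampler, also remains open.

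## A Proof of Theorem 3.1

We take $d=1$ until Section A.4. In all appendices, $\Delta$ denotes the change over one step started from $(x,v)$, and $(X',V')$ is the state after that step.

### A.1 The hard problems

Put $w=2^{-10}$ and $s=\sigma/2$, and assume $s\ge8/w$. For $\beta\in(0,1]$ let
$$M=s(s/\beta)^{1/(p-1)},\qquad q=\beta/M.$$
Then $M>s$, $q\le1/s$ and $qM^p=s^p$. For $\beta=0$ let $q=0$. Define
$$\theta(x)=\frac{\tanh x-\beta}{ws},\qquad\text{so that}\qquad\|\theta\|_\infty\le\frac2{ws}\le\frac14.$$

We only use values of $\beta$ for which $q$ is rational, and large $N$ for which all counts below are integers. The problem $P_\beta$ has three kinds of factor:

- $wN$ *base* factors $g_j(x)=s\operatorname{clip}\{wN(1+\theta(x))-2j+1\}$, for $1\le j\le wN$, where clip is projection onto $[-1,1]$;
- $qN$ *large* factors, identically $M$;
- *null* factors, identically zero, making up the rest.

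The base factors sum to $swN\theta(x)$, so $U'=\tanh$. Also $\mathbb E|g_J|^p\le ws^p+s^p\le\sigma^p$. Hence $P_\beta\in\mathcal F_p^1(\sigma)$.

At any $x$, at most one base factor differs from $\pm s$. So the law of $\lambda^J(x,v)$ is within $1/N$ in total variation of the law that gives
$$s\ \text{ with probability }\tfrac w2\{1+v\theta(x)\},\qquad M\ \text{ with probability }q1_{\{v=1\}},\qquad0\ \text{ otherwise}.\tag{3}$$

Let $\phi_\lambda=\Pr(\tau<S)$, where $\tau$ is drawn from $R_\lambda$ and $S$ is an independent gap of the clock. Then $\phi_0=0$. At any draw, the time left is at most $\epsilon$ for a regular clock, and is a fresh exponential for a Poisson clock. Thus a draw with rate $\lambda$ gives an event with probability at most $\phi_\lambda$, with equality for the first draw of a step.

### A.2 Many events are needed

**Lemma A.1.** *Choose $\gamma\in[4\delta,5\delta]$ with $\gamma/s$ rational. Form $P_0'$ from $P_0$ by changing $\gamma N/(2s)$ factors that are identically $-s$ into the constant $s$. If $\mathcal E_n\le\delta$ on both problems, then*
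$$n\phi_s\ge\frac{ws^2}{200\,\delta^2}.$$

*Proof.* In $P_0$, at least $wN/4$ factors are identically $s$ and at least $wN/4$ are identically $-s$. So $P_0'$ is well defined. Its gradient is $\tanh+\gamma$, and it lies in $\mathcal F_p^1(\sigma)$ because $\tanh2-5/16>1/2$.

The *outcome* of a draw records whether an event or a tick comes next, and after how long. Let $Q_\lambda$ be its law given the past and the rate $\lambda$. Coupling through the clock gives $\int|dQ_s-dQ_0|\le2\phi_s$.

Given the same past trajectory, the outcome laws $O$ and $O'$ under the two problems satisfy
$$O\ge\frac w4(Q_s+Q_0),\qquad O'-O=\frac{v\gamma}{2s}(Q_s-Q_0).$$
Therefore
$$\mathrm{KL}(O'\|O)\le\chi^2(O'\|O)\le\frac{\gamma^2}{4s^2}\cdot\frac4w\int|dQ_s-dQ_0|\le\frac{2\gamma^2\phi_s}{ws^2}.$$

The remaining randomness, from the clock and the refreshments, has the same conditional law under both problems. A draw has non-zero rate with probability at most $w$, so a step has at most two draws on average. By the chain rule, the divergence between the laws of the first $n$ steps is at most $4n\gamma^2\phi_s/(ws^2)$.

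Since $\pi(U')=0$, the target means of $\tanh$ are $0$ and $-\gamma$. By Chebyshev's inequality, the probability that $n^{-1}\sum_k\tanh X_k\le-\gamma/2$ is at most $1/4$ under $P_0$ and at least $3/4$ under $P_0'$. By Pinsker's inequality the divergence is at least $1/2$. The result follows from $\gamma\le5\delta$. ∎

### A.3 Events must be rare

**Lemma A.2.** *Suppose $\phi_s>0$, and $\limsup_n\mathcal E_n\le\delta$ on $P_\beta$ for arbitrarily large $N$. Then*
$$\beta\le2\delta+\frac{36\,qs\,\phi_M}{\phi_s}+\frac{\iota\phi_s}4.\tag{4}$$

*Proof.* We find a function of the state whose drift is nearly proportional to $\theta$, and use the fact that its long-run drift vanishes.

*Step 1: a reference martingale.* A *reference draw* has rate $s$ with probability $w/2$ and rate $0$ otherwise, whatever the state. Put $\alpha=w\phi_s$. Consider a step from $v=1$ that uses only reference draws. Let $D$ be its displacement, and $\rho$ the probability that it has an odd number of events.

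A first event has probability $\alpha/2$, and a second follows with probability at most $\alpha/2$. Hence $\alpha/4\le\rho\le\alpha/2$. The final velocity has mean $1-\nu$, where $\nu=r+2(1-r)\rho\in(0,1]$. Set
$$L=\epsilon/\nu,\qquad\ell=\mathbb ED/\nu,\qquad Y=X+\ell V.$$
Then $\epsilon\le L$ and $|\ell|\le L$. Under reference draws $\mathbb E\Delta Y=0$ from $v=1$, and by symmetry also from $v=-1$.

*Step 2: the influence of one draw.* Consider a draw made with velocity $v'$. Let $H(\lambda)$ be $v'$ times the expected change in $Y$ over the rest of the step, when this draw has rate $\lambda$ and all later draws are reference draws. For a regular clock, $H$ depends on the time left.

Rates $\lambda$ and $0$ give the same path unless this draw causes an event. If it does, the final positions differ by at most $2\epsilon$ in conditional mean, and the values of $\ell V$ by at most $2L$. Thus
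$$|H(\lambda)-H(0)|\le4L\phi_\lambda.\tag{5}$$

For the first draw of a step, $H(0)=\epsilon-r\ell$. Call this number $\kappa$. Since $r\le1/2$,
$$\kappa\ge L(\nu-r)=2(1-r)\rho L\ge\alpha L/4.$$
For this draw, the martingale property says that $\frac w2\{H(s)-H(0)\}=-\kappa$.

*Step 3: the true drift.* Replace reference draws by true draws one at a time, in order. By (3), the replacement at a state $(x',v')$ changes the conditional mean of $\Delta Y$ by
$$\tfrac w2\theta(x')\{H(s)-H(0)\}+q1_{\{v'=1\}}\{H(M)-H(0)\}+O(L/N).$$
For the first draw, this is $-\kappa\theta(x)$ up to an error of at most $4Lq\phi_M+O(L/N)$. For a later draw, (5) bounds it by $2L\alpha\|\theta\|_\infty+4Lq\phi_M+O(L/N)$.

A true draw causes an event with probability at most $\alpha+q\phi_M+1/N\le1/2$. So the series of replacements converges, and the expected number of later draws is at most $2\iota(\alpha+q\phi_M+1/N)\le1$. Summing, and using $4\alpha\|\theta\|_\infty\le1$, we obtain
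$$|\mathbb E\Delta Y+\kappa\theta(x)|\le9Lq\phi_M+4\iota L\alpha^2\|\theta\|_\infty+O(L/N).\tag{6}$$

Multiply by $ws/\kappa\le4s/(\phi_sL)$. Since $ws\|\theta\|_\infty\le2$ and $32w\le1/4$,
$$\Big|\frac{ws}\kappa\mathbb E\Delta Y+\tanh x-\beta\Big|\le e_N:=\frac{36\,qs\,\phi_M}{\phi_s}+\frac{\iota\phi_s}4+O\Big(\frac s{\phi_sN}\Big).\tag{7}$$

*Step 4: averaging.* For $K\ge2$ let $\chi_K(x)=\min\{1,(2-|x|/K)_+\}$, and let $G_K$ be an antiderivative. As $\chi_K$ is $(1/K)$-Lipschitz and $\Delta Y$ has bounded second moment,
$$\mathbb E\Delta G_K(Y)=\chi_K(x)\,\mathbb E\Delta Y+O(1/K),$$
with a constant independent of $K$ and of the state. Since $G_K$ is bounded, the average of the left side along the chain tends to zero. So (7) gives
$$\limsup_n\Big|\frac1n\sum_{k=1}^n\mathbb E\big[\chi_K(X_k)(\tanh X_k-\beta)\big]\Big|\le e_N+O(1/K).$$

The function $\chi_K(\tanh-\beta)/2$ is a test function. Hence $|\pi(\chi_K(\tanh-\beta))|\le2\delta+e_N+O(1/K)$. The left side tends to $\beta$ as $K\to\infty$. Letting $N\to\infty$ then gives (4). ∎

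### A.4 Completing the proof

We may assume that the cost is finite, so that $\phi_s>0$ by Lemma A.1. Choose $\beta$ between $5\delta+\iota\phi_s/2$ and $6\delta+\iota\phi_s/2$, with $q$ rational. Then $\beta<1$ and
$$2\delta+\iota\phi_s/4\le\beta/2-\delta/2.\tag{8}$$
From (4) and $q=\beta/M$ we get
$$\phi_s\le72\,\phi_M\,(\beta/s)^{1/(p-1)}.\tag{9}$$

If $\iota=0$, then $\beta\le6\delta$. If $\iota=1$ and $\phi_s>\delta$, then $\beta\le7\phi_s$, and (9) gives $s\delta^{p-2}\le s\phi_s^{p-2}\le7\cdot72^{p-1}$. This is excluded in case (b) when $C$ is large. So $\beta\le7\delta$ in both cases, and Lemma A.1 and (9) give
$$\mathcal C(\delta)\ge\frac c{\phi_M}\Big(\frac\sigma\delta\Big)^{2+1/(p-1)}.\tag{10}$$
As $\phi_M\le1$, the theorem follows for $d=1$.

Now let $\iota=0$ and $d\ge2$. Here $\beta$, and hence $M$, can be fixed without reference to the rule. Let $A$ be a uniformly random subset of $\{1,\dots,d\}$, and draw $(\tau,I)$ from $R_{M1_A}$. Some coordinate $i$ has $\Pr(\tau<S,I=i)\le1/d$. This event forces $i\in A$, so
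$$\Pr(\tau<S,\ I=i\mid i\in A)\le2/d.$$

Place $P_0$, $P_0'$ or $P_\beta$ in coordinate $i$, and fill the coordinates $l\ne i$ as follows.

- Base factors are zero.
- Large factors are $\pm M$, with every sign pattern used equally often.
- Null factors are $\tanh(x_l)/(1-w-q)$.

Each such coordinate has mean $\tanh x_l$ and $p$th moment at most $s^p+2^p\le\sigma^p$. So these problems lie in $\mathcal F_p^d(\sigma)$.

A null factor cannot flip $v_i$. The rate vector of a base factor depends only on $(x_i,v_i)$. When $v_i=1$, a large factor gives the vector $M1_A$ with $A$ uniform among sets containing $i$, whatever the other velocities are. When $v_i=-1$, it cannot flip $v_i$.

Therefore $(X_{k,i},V_{k,i})$ evolves as a one-dimensional single-factor scheme with $\phi_M\le2/d$. The derivation of (10) used only these three problems, so it applies to this scheme and proves (a). ∎

## B Proof of Theorem 3.2

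We use a Poisson equation, as in Vollmer et al. (2016). For the one-dimensional Zig-Zag process it has an explicit solution (Bierkens and Duncan, 2017). In (a) and (c) each coordinate is itself a Markov chain, so we treat one coordinate and drop its index. All constants in this appendix are absolute.

For a test function $f$, put $h=f-\pi(f)$ and
$$b(x)=e^{U(x)}\int_{-\infty}^xhe^{-U}=-e^{U(x)}\int_x^\infty he^{-U},\qquad\text{so that}\qquad b'-U'b=h.$$
For $0\le x\le y$, (A2) gives $U(y)-U(x)\ge(y-x)/2-5$, and similarly on the negative half-line. Hence $|b|\le4e^5$, and $b'=U'b+h$ is bounded and Lipschitz. We also use the pair $b\equiv1$, $h=-U'$, which solves the same equation. For both pairs, $h$ is 1-Lipschitz and $|h|\le2$.

For the Zig-Zag schemes, set $A=\sigma$ and
$$\Phi_b(x,v)=\int_0^x\Lambda b+vb(x).\tag{11}$$
For SGLD, set $A=1$ and $\Phi_b(x)=\int_0^xb$. Define $\zeta_k=\epsilon h(X_k)-\Phi_b(Z_k)+\Phi_b(Z_{k-1})$.

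**Lemma B.1.** *Suppose that for all these pairs $(b,h)$, given the past, $\zeta_k$ has mean $O(\epsilon B)$ and second moment $O(\epsilon A)$. Then $\mathcal E_n=O\big(B+\sqrt{A/(n\epsilon)}\big)$.*

*Proof.* Let $T=n\epsilon$. We may assume $T\ge A$, since $\mathcal E_n\le2$. By Doob's inequality, $\zeta^*=\max_{k\le n}|\zeta_1+\dots+\zeta_k|$ has $L^2$ norm $O(TB+\sqrt{TA})$.

First take $b\equiv1$. If $X_n>2$, let $k$ be the last index before $n$ with $X_k\le2$. Then $h(X_l)\le0$ for $k<l\le n$, so
$$-1\le\Phi_1(Z_n)\le\Phi_1(Z_k)+2\zeta^*\le2A+1+2\zeta^*.$$
The case $X_n<-2$ is symmetric, and $|\Phi_1(Z_n)|\le2A+1$ if $|X_n|\le2$. So $\Phi_1(Z_n)$ has $L^2$ norm $O(TB+\sqrt{TA})$.

The same then holds for $\Phi_b(Z_n)$, because $|\Phi_b|\le\|b\|_\infty(|\Phi_1|+2)$. To finish, use
$$\frac1n\sum_{k=1}^nh(X_k)=\frac1T\Big\{\Phi_b(Z_n)-\Phi_b(Z_0)+\sum_{k=1}^n\zeta_k\Big\}.\qquad∎$$

By (1), the derivative of (11) along the flow is $h+2v\lambda b$. A flip changes it by $-2vb$. Monotonicity of the factors gives $\mathbb E|g_J(x)-g_J(y)|=|U'(x)-U'(y)|$, so $\lambda(\cdot,v)$ is 1-Lipschitz. It is also bounded by $\sigma$.

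*(a)* Here let $V_k$ be the velocity just after the decision at the $k$th tick, which does not affect the positions. For an exponential gap $S$ and bounded $\psi$, we have $\mathbb E\int_0^S\psi(t)\,dt=\epsilon\,\mathbb E\psi(S)$. The conditional mean of $\zeta_k$ is therefore
$$-2v\,\mathbb E\Big[b(X_k)\big(\epsilon\lambda^J(X_k,v)-1/d\big)_+\Big]=O\big(d^{p-1}\epsilon^p\sigma^p\big).$$
If $\epsilon\sigma\le1$, its second moment is $O(\epsilon\sigma)$. Apply Lemma B.1 with $B=(d\epsilon)^{p-1}\sigma^p$, and choose $\epsilon$ so that $B$ is a small multiple of $\delta$.

*(b)* Let $m=1$ and $\epsilon\sigma\le1/2$, and let $F$ be the number of events in a step. Then
$$\Pr(F\ge1)=\epsilon\lambda(x,v)+O(\epsilon^2\sigma^2),\qquad\Pr(F\ge k)\le(\epsilon\sigma)^k.$$
The change $\Delta\Phi_b$ is

- $\epsilon(h+2v\lambda b)(x)+O(\epsilon^2\sigma)$ if $F=0$;
- $-2vb(x)+O(\epsilon\sigma)$ if $F=1$;
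- $O(1)$ if $F\ge2$.

So Lemma B.1 applies with $B=\epsilon\sigma^2$. Taking $\epsilon$ to be a small multiple of $\delta/\sigma^2$ gives $O(\sigma^3/\delta^3)$ steps, each with at most two draws on average.

Averages of $m$ independent factors form a problem with $N^m$ factors and second moment at most $4+\sigma^2/m\le5\sigma^2/m$. Apply the case $m=1$ to this problem and multiply by $m$.

*(c)* The update is $\Delta X=-\epsilon g_J(x)+\sqrt{2\epsilon}\,W$, with $W$ standard normal. Expand $\Phi_b$ first in $-\epsilon g_J(x)$ and then in $\sqrt{2\epsilon}\,W$. Since $b'$ is bounded and Lipschitz,
$$\mathbb E\Delta\Phi_b=\epsilon h(x)+O(\epsilon^2\sigma^2+\epsilon^{3/2}).$$
Replacing $h(x)$ by $h(X')$ adds an error of the same order. If $\epsilon\sigma^2\le1$, the second moment of $\zeta_k$ is $O(\epsilon)$. Apply Lemma B.1 with $B=\epsilon\sigma^2+\sqrt\epsilon$, and take $\epsilon$ to be a small multiple of $\delta/\sigma^2\le\delta^2$. ∎

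## C Proof of Proposition 3.3

Let $R_\lambda$ and $\phi_\lambda$ now refer to the constant rate function $\lambda$. The proof of Lemma A.1 and the reduction to one coordinate are unchanged.

Put $\bar\epsilon=\min(\epsilon,1)$. On a segment of length $\epsilon$, all but at most $N\bar\epsilon/s+2$ base factors are constant and equal to $\pm s$. So the error $1/N$ in (3) becomes at most $\bar\epsilon/s+3/N$. This adds $O(L\bar\epsilon/s)$ to (6) and $O(\bar\epsilon/\phi_s)$ to (4). Inequality (8) leaves room for an extra $\delta/2$. As $\sigma\ge C/\delta$, it is enough to prove that $\bar\epsilon=O(\phi_s/s)$.

Consider $P_0$. We have $\kappa\le2L\alpha$ by (5), and $\ell\ge L/2$ because $\mathbb ED\ge\epsilon(1-\alpha)$. The modified (6) therefore gives
$$|\mathbb E\Delta Y|/\ell=O\{(\phi_s+\bar\epsilon)/s+1/N\}.$$

Let $b=\chi_K\tanh$, so that $|b|\le1$ and $-1/K\le b'\le1$. The bounded function $\Psi(x,v)=\ell^{-1}\int_0^xb+vb(x)$ satisfies
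$$\Delta\Psi\ge b(x)\Delta Y/\ell+V'\{b(X')-b(x)\}-\epsilon^2/(2K\ell).$$

Refreshment multiplies the mean of the middle term by $1-r$, so we evaluate that term before refreshment. With probability at least $1-w$ there is no event, and the term is then at least $\bar\epsilon\operatorname{sech}^2(2)1_{\{|x|\le1\}}-\epsilon/K$. Otherwise it is at least $-2\bar\epsilon$. Its mean is thus at least
$$(1-r)\,\bar\epsilon\,\big\{\tfrac1{15}1_{\{|x|\le1\}}-2w\big\}-\epsilon/K.$$

The target density exceeds $1/5$ on $[-1,1]$. Accuracy for the test function $(1-|x|)_+$ shows that the long-run expected proportion of states in $[-1,1]$ is at least $1/5-1/16>1/8$.

Average along the chain, and let $K$ and then $N$ tend to infinity. This gives $\bar\epsilon/400\le O\{(\phi_s+\bar\epsilon)/s\}$. For large $s$ it follows that $\bar\epsilon=O(\phi_s/s)$. ∎

## D Proof of Theorem 4.1

Write $\sigma=\sqrt N$, $\epsilon=\epsilon_N$ and $u=\epsilon\sigma$. By a subsequence argument, we may assume $z_N\to z$. By (2) and (D), $U'(x)\to zx+x^3$ locally uniformly. By convexity the posteriors converge in total variation to
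$$\pi_\infty(x)\propto\exp(-zx^2/2-x^4/4).$$

We use three consequences of (2) and (D).

- $|g_j'|\le\sigma(1+y_j^2)$ everywhere.
- $g_J(x)/(\sigma x)$ converges in law to $\xi=1-y^2$, with its first two absolute moments, uniformly over bounded $x\ne0$.
- The limit has no atoms and has mean zero, with $\vartheta:=\Pr(\xi>0)\approx0.68$.

Integration by parts gives $\varsigma=-\mathbb E[\xi|\xi|]=8\{\varphi(1)+\Pr(y>1)\}-2>1$, where $\varphi$ is the standard normal density.

For bounded $\psi$, let $\langle\psi\rangle$ be a fixed Banach limit of $n^{-1}\sum_{k\le n}\mathbb E\psi(Z_k)$ as $n\to\infty$. This functional is positive and linear, and $\langle\mathbb E\Delta\psi\rangle=0$. We call the last identity *invariance*. By assumption, $\langle f\rangle\to\pi_\infty(f)$ as $N\to\infty$ for each bounded Lipschitz function $f$ of $x$.

Suppose that $\epsilon\sigma^2$ is bounded away from zero along a subsequence. Along a further subsequence, one of three cases holds.

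*Case 1: $\epsilon\ge\epsilon_0>0$.* Fix $K$ and put $k=\lceil(K+2)/\epsilon\rceil$. For large $N$, a draw at $|x|\le K+3$ has rate zero with probability at least $1/4$, for either velocity. From $|x|\le1$, the chain therefore makes $k$ straight steps with probability at least $4^{-k}$, and ends in $|x|\ge K+1$. Invariance gives $\langle1_{\{|x|\ge K+1\}}\rangle\ge4^{-k}\langle1_{\{|x|\le1\}}\rangle$. In the limit,
$$\pi_\infty(|x|\ge K)\ge4^{-\lceil(K+2)/\epsilon_0\rceil}\,\pi_\infty(|x|\le1/2).$$
This is false for large $K$.

*Case 2: $\epsilon\to0$ and $u\to\infty$.* Let $b\ge0$ be smooth, non-zero and supported in $[1,2]$. Uniformly near this interval, $\Pr(g_J>0)\to\vartheta$, and $\epsilon|g_J|\to\infty$ in probability. The number of draws in a step has a uniform geometric tail. So, with probability tending to one, every uphill draw causes an event and all events occur within time $o(\epsilon)$. Hence
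$$\mathbb E\Delta X/\epsilon=\mathbb EV'+o(1),\qquad\mathbb EV'=c_0+c_1v+o(1),$$
for constants $c_0$ and $c_1$.

If $\iota=0$, then $c_0=1-2\vartheta$. If $\iota=1$, the limiting probabilities $\rho_\pm$ of a net reversal from $v=\pm1$ solve $\rho_+=\vartheta(1-\rho_-)$ and $\rho_-=(1-\vartheta)(1-\rho_+)$. Then
$$c_0=\rho_--\rho_+=\frac{1-2\vartheta}{1-\vartheta+\vartheta^2}.$$
In both cases $c_0\ne0$.

Invariance for $\int_0^xb$ gives $\langle b\,\mathbb EV'\rangle\to0$. Invariance for $vb(x)$ then gives $\langle bv\rangle\to0$. Thus $c_0\pi_\infty(b)=0$, a contradiction.

*Case 3: $u$ is bounded.* Here $\epsilon=u/\sigma=o(u)$. Let $b\ge0$ be smooth, non-zero and supported in $[a,2a]$, where $0<a\le1$. Constants in $O(\cdot)$ below do not depend on $a$ or $b$. The terms $o(\cdot)$ are for fixed $a$ and $b$, and are uniform in the state.

At draws with $|x|\le3a$, we have $\mathbb E(\epsilon\lambda^J)^k=O(u^ka^k)$ for $k\le3$. Let $F$ be the number of events in a step from $x\in[a,2a]$, and write $\lambda_v=\lambda(x,v)$. Expanding the exponential waiting times gives
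$$\begin{aligned}
\Pr(F\ge1)&=\epsilon\lambda_v-\tfrac12\epsilon^2\,\mathbb E[\lambda^J(x,v)^2]+O(u^3a^3),\\
\Pr(F\ge2)&=\tfrac\iota2\epsilon^2\lambda_v\lambda_{-v}+O(u^3a^3)+o(u^2),\\
\Pr(F\ge3)&=O(u^3a^3),\\
\mathbb E\Delta X&=v\epsilon\{1-\epsilon\lambda_v+O(u^2a^2)\}.
\end{aligned}$$
The $o(u^2)$ term accounts for the change of position before the second draw, which alters the mean rate by $O(\sigma\epsilon)$.

Since $\mathbb E\Delta V=-2v\Pr(F\text{ odd})$, equation (1) gives
$$\mathbb E[\Delta V+\Lambda(x)\Delta X]=-\epsilon U'(x)+v\epsilon^2\big\{\mathbb E[\lambda^J(x,v)^2]+\iota\lambda_v\lambda_{-v}-\Lambda\lambda_v\big\}+O(u^3a^3)+o(u^2).$$
The moments that appear here satisfy
$$\lambda_{\pm1}=\tfrac12\sigma x\,\mathbb E|\xi|+o(\sigma),\qquad v\,\mathbb E[\lambda^J(x,v)^2]=\tfrac12\sigma^2x^2(-\varsigma+v\,\mathbb E\xi^2)+o(\sigma^2).$$

The function $\Phi_b$ in (11) is bounded, and Taylor expansion gives
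$$\mathbb E\Delta\Phi_b=b(x)\,\mathbb E[\Delta V+\Lambda(x)\Delta X]+\epsilon b'(x)+o(u^2).$$
Indeed, the remainder is at most a multiple of $\epsilon u$, with a constant that depends on $b$. Combining these equations, for some constant $c_2$,
$$\mathbb E\Delta\Phi_b=\epsilon(b'-U'b)+u^2x^2b\,\{-\varsigma/2+c_2v+O(ua)\}+o(u^2).\tag{12}$$

Now $\mathbb E\Delta X=\epsilon\{v+O(ua)\}$. So invariance for an antiderivative of $x^2b$ gives $\langle vx^2b\rangle=O(ua)\langle x^2b\rangle+o(1)$. Apply $\langle\cdot\rangle$ to (12) and divide by $u^2$:
$$0=\frac{\langle b'-U'b\rangle}{\epsilon\sigma^2}+\{-\varsigma/2+O(ua)\}\langle x^2b\rangle+o(1).$$

The numerator of the first term tends to zero, by integration by parts under $\pi_\infty$, and its denominator is bounded below. Choose $a$ so small that the expression in braces is below $-\varsigma/4$. Since $\langle x^2b\rangle\to\pi_\infty(x^2b)>0$, we again have a contradiction.

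We have proved that $\epsilon\sigma^2=N\epsilon\to0$. It remains to bound the run length.

Equation (12) required only that $u$ be bounded, and now $u^2=o(\epsilon)$. With $a=1$ it gives $|\mathbb E\Delta\Phi_b|\le C\epsilon$. Moreover, $\Phi_b(Z_0)=0$, $\Phi_b\ge-C$ everywhere, and $\Phi_b\ge c\sigma$ for $x\ge2$. By Markov's inequality,
$$\Pr(X_k\ge2)\le C'(1+k\epsilon)/\sigma.$$

The test function $\min\{1,(x-2)_+\}$ has positive mean under $\pi_\infty$. Accuracy after $n_N$ steps therefore forces $\liminf n_N\epsilon/\sigma>0$. Finally,
$$\frac{n_N}{N^{3/2}}=\frac{n_N\epsilon/\sigma}{\epsilon\sigma^2}\to\infty.\qquad∎$$
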